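# A Second Law for STDP: Calibration and Asymptotically Optimal Decoding in Large Winner-Take-All Circuits

Claude

*Autonomous unpublished manuscript*

**Spike-timing-dependent plasticity (STDP) in a winner-take-all circuit has been proposed as a mechanism for learning optimal decoders of population codes. The theory behind this proposal shows that the average update climbs toward a local optimum of a likelihood. We analyze the stochastic learning process itself, started from random weights, in a model where each output spike sees a fresh sample of input noise. An exact entropy inequality yields two results, both for averages over a long period of slow learning.**

**First, for Poisson counts with arbitrary bounded, time-varying rates, the error of a sufficiently large circuit exceeds the spread of its own output by an arbitrarily small amount at most. Second, at high spike counts from a fixed number of sensory neurons, the circuit learns an asymptotically optimal decoder of every smooth, positive, nondegenerate code, in any stimulus dimension. The weights of the firing neurons approach the log tuning functions, and the limiting error is at most the Cramér–Rao value. This holds for arbitrary stimulus sequences and slowly drifting tuning functions. If the stimuli have regular densities, output spikes become posterior samples.**

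**The second result requires that activity be shared among many readout neurons. A number exponential in the spike count always suffices, and without a normalizing bias it is necessary for some codes. With that bias, a fixed code, independent stimuli, and broad initial weights, a barely superpolynomial number suffices.**

## 1 Introduction

A neural circuit that reads a sensory population receives no description of the code. It is not told what the sensory neurons are tuned to or how many variables they encode. It nevertheless has to estimate the stimulus and indicate how far the estimate can be trusted.

When the code is known, the solution is simple. For independent Poisson neurons with spike counts $x_j$ and tuning functions $f_j(\theta)$, the log likelihood is, up to a term independent of $\theta$,

$$\sum_j x_j\log f_j(\theta)-\sum_j f_j(\theta). \tag{1.1}$$

A readout neuron with preferred stimulus $\psi_k$ should therefore have the weights

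$$w_{kj}=\log f_j(\psi_k)+\text{const} \tag{1.2}$$

(Jazayeri & Movshon, 2006). Habenschuss, Puhr, and Maass (2013) observed in simulations that these weights arise through STDP in a winner-take-all (WTA) circuit and that they follow changes in the code. They explained the observation by relating STDP to expectation-maximization (EM).

That explanation leaves the central claim open. EM guarantees only a local optimum, and local optima of mixture likelihoods can be arbitrarily poor (Jin, Zhang, Balakrishnan, Wainwright, & Jordan, 2016). The argument concerns the expected update under a fixed input distribution. It also applies to the simulated circuit only if the summed input is constant, which is never the case for independent Poisson neurons.

Here we prove that optimal decoding emerges in large circuits at high spike counts. The main argument uses neither a likelihood to be climbed nor convergence to an equilibrium. Instead, it follows volumes in weight space. Each update contracts volume by a fixed factor. Competition expands volume, because a neuron that wins an input becomes more likely to win it again, and the expansion is greater when the winner fits the input poorly. Since volume cannot grow indefinitely, poor fits cannot persist.

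Section 2 defines the circuit, states this inequality, and derives calibration and optimal decoding from it. Section 3 discusses limitations and earlier work. The appendix contains the proofs.

## 2 Results

**2.1 The Circuit and Its Plasticity Rule.** There are $M$ sensory neurons and $N$ readout neurons. We write $\lambda_{kj}=e^{w_{kj}}$ and collect these numbers in a matrix $\Lambda$ with rows $\lambda_k$. For a nonnegative vector, $|x|$ is the sum of its entries, while $\|\cdot\|$ is the Euclidean norm. Logarithms, roots, products, and quotients of vectors are taken entrywise.

Time $t=0,\dots,n-1$ counts output spikes. Given the input $x\in[0,\infty)^M$, lateral inhibition selects one neuron $K$ to fire, with probabilities

$$q_k(x;\Lambda)=\frac{e^{u_k}}{\sum_l e^{u_l}},\qquad u_k=w_k\cdot x-\sigma|\lambda_k|,\qquad \sigma\in\{0,1\}. \tag{2.1}$$

The case $\sigma=0$ is the firing rule simulated by Habenschuss et al. (2013, equation A.11). The case $\sigma=1$ includes the normalizing bias of their equation A.8.

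The weights of the winner follow their STDP rule, $\dot w_{Kj}=x_je^{-w_{Kj}}-1$. We integrate it exactly over an update of length $-\log(1-\eta)$, where $0<\eta<1$ is the learning rate:

$$\lambda_K\ \longmapsto\ (1-\eta)\lambda_K+\eta x. \tag{2.2}$$

To first order in $\eta$, this is their equation 2.3. Their constant $\alpha$ only shifts all weights and has been set to 1.

Unless stated otherwise, the input $x_t$ has a mean vector $F_t$. The sequence $(F_t)$ may be deterministic or random, with arbitrary temporal dependence, but the circuit does not influence it. Given this sequence, the inputs are independent across steps and sensory neurons. The initial weights are independent of all these variables.

Our results describe a step $t$ chosen uniformly from $\{0,\dots,n-1\}$. Averages $\langle\cdot\rangle$ and convergence in probability include this choice together with all other randomness. Two quantities recur:

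$$\tau=\frac{\eta n}{N},\qquad \kappa=\langle q_K\rangle=\Big\langle\sum_kq_k^2\Big\rangle. \tag{2.3}$$

The first is the learning time per neuron. The second is the probability that two independent responses to the same input come from the same neuron.

**2.2 An Entropy Inequality for STDP.** The reinforcement produced by the spike at time $t$ is

$$G_t=\log\frac{q_{K_t}(x_t;\Lambda_{t+1})}{q_{K_t}(x_t;\Lambda_t)}. \tag{2.4}$$

**Theorem 1 (Second law).** *Fix any nonnegative inputs $x_0,\dots,x_{n-1}$ and either value of $\sigma$. Let $\Lambda_0$ have a density $p_0$, and let $\rho$ be any probability density on $(0,\infty)^{NM}$. Then*

$$E\left[(1-\eta)^{nM}\exp\Big(\sum_{t<n}G_t\Big)\frac{\rho(\Lambda_n)}{p_0(\Lambda_0)}\right]\le1. \tag{2.5}$$

The inequality has a simple informal reading. If $\eta$ and $q_K$ are small, $G/\eta$ is close to Pearson's statistic $\sum_j(x_j-\lambda_{Kj})^2/\lambda_{Kj}$, plus a term that telescopes in time. Equation 2.5 then bounds the long-run average of this statistic by $M$. This is exactly its expected value for an observer who knows the true rates. Both theorems below depend on that constant being exact.

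**2.3 STDP Removes Overconfidence.** The response $q(x)$ can be read as a belief about the rates, giving probability $q_k$ to $F=\lambda_k$. Define an estimate and a loss by

$$\hat F_j=\frac{\sum_kq_k\lambda_{kj}^2}{\sum_kq_k\lambda_{kj}},\qquad \ell(F,\hat F)=\sum_j\frac{(F_j-\hat F_j)^2}{\hat F_j}. \tag{2.6}$$

The circuit incurs the loss $\ell(F,\hat F)$, whereas its belief predicts the loss $\sum_kq_k\ell(\lambda_k,\hat F)$. For a correct Bayesian posterior, these agree on average.

**Theorem 2 (Calibration).** *Let $\sigma=0$, and let the inputs be Poisson counts with $F_{tj}\le B$. Let the initial $\lambda_{kj}$ be independent and uniform on $[a,b]$, where $0<a<b$. If $N\ge4$, $\eta\le1/2$, and $\tau\ge2$, then*

$$\big\langle\ell(F,\hat F)\big\rangle\le\Big\langle\sum_kq_k\,\ell(\lambda_k,\hat F)\Big\rangle+C\,\frac{\log\tau}{\tau}+C_\tau\Big(\eta+\frac1{\log N}\Big). \tag{2.7}$$

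*Here $C$ depends only on $M,B,a,b$, and $C_\tau$ depends also on $\tau$.*

The last two terms become arbitrarily small if $\tau$ is chosen large and then $\eta$ small and $N$ large. The same choice works for every rate sequence. Counts may be low, the stimulus may have any structure, and tuning functions may change abruptly. The conclusion is one-sided, since it permits underconfidence.

**2.4 STDP Learns the Optimal Decoder of Every Smooth Code.** Let the stimulus space $\Theta$ be a compact smooth manifold of dimension $d\ge1$ in a Euclidean space. If $\Theta$ has a boundary, the stimuli stay in a fixed compact subset of its interior.

A *code* is a smooth map $(s,\theta)\mapsto f^s(\theta)$ from $[0,1]\times\Theta$ to $(0,\infty)^M$. We require it to be *nondegenerate*: each $f^s$ is injective, and its Fisher information

$$J=\sum_j\frac{\nabla f_j^s\,(\nabla f_j^s)^{\top}}{f_j^s}$$

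is positive definite on every tangent space. The parameter $s$ describes drift during learning. The rates at step $t$ are

$$F_t=Tf^{t/n}(\theta_t), \tag{2.8}$$

where $T$ sets the scale of the spike counts and $(\theta_t)$ is an arbitrary stimulus sequence.

Each $x_j$ is a Poisson spike train of rate $F_j$ filtered by a bounded postsynaptic kernel $\epsilon\ge0$ with $\int\epsilon=\int\epsilon^2=1$. A rectangular kernel gives Poisson counts. For smooth kernels, this normalization makes mean and variance equal, as in Habenschuss et al. (2013).

The initial $\lambda_{kj}$ are independent and uniform on $[aT,bT]$, where $0<a<b$. This interval may be narrow and unrelated to the code.

To evaluate the circuit, an observer assigns to neuron $k$ the preferred stimulus $\psi_k$ that minimizes $\|\sqrt{\lambda_k}-\sqrt{Tf^s(\psi)}\|$, with $s=t/n$. The population vector estimate $\hat\theta$ is the point of $\Theta$ nearest to $\sum_kq_k\psi_k$. Ties are broken by any measurable rule. We measure its error by

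$$\delta^2=4T\,\big\|\sqrt{f^s(\hat\theta)}-\sqrt{f^s(\theta)}\big\|^2. \tag{2.9}$$

To leading order, this is $T(\hat\theta-\theta)^\top J(\hat\theta-\theta)$. Its Cramér–Rao value is $d$, which is also the limiting risk of the maximum likelihood decoder $\hat\theta_{\rm ML}$. That decoder maximizes expression 1.1 using the true tuning functions $Tf^s$.

**Theorem 3 (Optimal decoding).** *Fix a nondegenerate code, the kernel, and $a,b,\sigma$. Let $T\to\infty$ with $\eta T^2\to0$ and $\tau/T\to\infty$. Assume one of the following.*

- *(I) Activity is shared, in the sense that $T\kappa\to0$.*
- *(II) $N\ge e^{C_0T}$ and $n\le Ne^{\sqrt T}$, where $C_0$ depends only on the fixed data.*
- *(III) $\sigma=1$, the code does not drift, $a<f_j<b$ everywhere, and the stimuli are independent and identically distributed. Moreover, $\log N/\log T\to\infty$, $n\le e^{\sqrt T}$, and $\eta^2nT\le1$.*

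*Then the following conclusions hold.*

*(a) The weights of the firing neuron become optimal: $\psi_K-\theta=O_P(T^{-1/2})$, and*

$$\sqrt T\,\big\|w_K-\log\big(Tf^s(\psi_K)\big)\big\|\to0\quad\text{in probability}. \tag{2.10}$$

*(b) The decoder reaches the Cramér–Rao value: for every $L>0$,*

$$\limsup\,\langle\min(\delta^2,L)\rangle\le d. \tag{2.11}$$

*(c) Suppose also that the conditional densities of $\theta_t$ given the earlier stimuli exist and lie in a fixed equicontinuous family. Then $\sqrt T(\hat\theta-\hat\theta_{\rm ML})\to0$ in probability. Moreover, the distribution with mass $q_k(x)$ at $\sqrt T(\psi_k-\hat\theta_{\rm ML})$ approaches the gaussian $\mathcal N(0,J^{-1})$ on the tangent space at $\theta$. This convergence is in probability, in the bounded Lipschitz metric.*

For Poisson counts and a continuous prior density, the gaussian in part c is also the limit of the true posterior, by the Bernstein–von Mises theorem (van der Vaart, 1998). Output spikes are then asymptotically posterior samples. Thus the circuit learns the dimension of the code, its shape, and the correct uncertainty in every direction.

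**2.5 The Required Number of Readout Neurons.** Condition I applies at any circuit size. Some condition of this kind is unavoidable: the conclusion of part c itself implies $\kappa\to0$, because a gaussian has no atoms.

Conditions II and III make no assumption about the course of learning. Under condition II, one may take $\eta=T^{-3}$ and $\tau=T^2$, which amounts to an average of $T^5$ spikes per neuron. Under condition III, one may take $N\approx T^{\log\log T}$, $\tau=T^2$, and $\eta=1/(NT^3)$. In that case the initial weights already cover the code, and the theorem shows that learning concentrates activity on the code without losing this coverage.

The exponential size in condition II cannot be improved in general.

**Proposition 1.** *Let $\sigma=0$. Take a code without drift whose total rate $|f(\theta)|$ is not locally constant, on a manifold without boundary. Let the stimuli be independent with a fixed positive density. If conclusion (a) holds, then $N\ge e^{cT}$ for some $c>0$ and all large $T$.*

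## 3 Discussion

The proof separates learning into two effects. The entropy inequality forces the response to spread at least as widely as the error requires. The averaging in equation 2.2 removes spread in the $M-d$ directions in which the input varies only through noise. Together they leave spread only along the code, and under the assumptions of part c its amount is exactly Bayesian.

Neither effect depends on the stimulus distribution, which is why arbitrary stimulus sequences and drift can be allowed. Contrast, or a shared gain that causes noise correlations, can be included as a further coordinate of $\theta$, provided that the enlarged code is nondegenerate.

The results have several limitations.

- Theorem 3 is asymptotic and gives no rate, and the constant $C_\tau$ in theorem 2 is very large. Neither certifies a circuit of 20 neurons.
- The statements concern averages over learning, not its final step.
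- Preferred stimuli refer to the current code. We do not show that an individual neuron keeps its preference during drift.
- We assume fresh input noise for each output spike, and we do not treat timing-dependent depression.

Two further questions remain open. One is whether polynomially many neurons suffice when $\sigma=0$ and the total rate is constant. The other is whether theorem 3 has a counterpart for $M\to\infty$ at fixed spike counts.

**3.1 Related Work.** The interpretation of STDP as EM is due to Nessler, Pfeiffer, and Maass (2010) and was extended to population codes by Habenschuss et al. (2013). Missing normalization terms have been handled by adding feedforward inhibition (Keck, Savin, & Lücke, 2012) or intrinsic homeostasis (Habenschuss, Bill, & Nessler, 2012). These analyses concern fixed points and local optimality. Dexheimer, Gaudlitz, and Schmidt-Hieber (2025) prove convergence of a stochastic Hebbian rule in which one neuron selects one input. Rule and O'Leary (2022) model the tracking of drifting codes.

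For gaussian mixtures, global convergence of overparameterized EM or gradient EM is known in several settings:

- a single true component (Xu, Fazel, & Du, 2024);
- well-separated components with optimized mixing weights (Zhou, Xu, Fazel, & Du, 2025);
- finite univariate mixtures with free mixing weights (Balanov & Bendory, 2026).

These results need far fewer components than ours, but they concern batch updates for a fixed finite mixture. We know of no earlier proof that STDP from random weights attains the Cramér–Rao bound or samples the posterior of a continuous stimulus.

Several ideas in the proofs are borrowed. Theorem 1 is an integral fluctuation inequality in the manner of Seifert (2005), and the volume argument is related to Ruelle's (1996) positivity of entropy production. Goldt and Seifert (2017) used stochastic thermodynamics to bound from above the information acquired in learning, whereas we use it to guarantee performance. A static relative of our bound on Pearson's statistic is the criterion by which clusters split in deterministic annealing (Rose, Gurewitz, & Fox, 1990). We use the identities of Chen (1975) and Stein (1981), the latter much as Leung and Barron (2006) did for exponential weights. The gaussian limit follows the method of local asymptotic normality (van der Vaart, 1998).

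**3.2 Experimentally Testable Predictions.** In the regime analyzed here, the uncertainty decoded from a readout population should on average be at least as large as its actual error. This should remain true during long periods of changing stimulus statistics. Persistent overconfidence despite slow, intact plasticity should be accompanied by responses dominated by relatively few cells. For smooth codes, the weight vectors of coactive cells should differ mainly along the $d$ directions spanned by the derivatives of the log tuning functions.

## 4 Conclusion

STDP in a WTA circuit obeys an exact limit on self-reinforcement, whatever its input. In large, slowly learning circuits, this limit removes overconfidence on average. For smooth nondegenerate codes at high spike counts, it leads from random weights to optimal decoding.

## Appendix: Methods

At a given step, we abbreviate $\lambda=\lambda_K$ and $q=q_K$, and a prime denotes a value after the update. We write $\lambda(\zeta)=(1-\zeta)\lambda+\zeta x$. Positive constants $c,C$ may change from line to line.

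**A.1 Proof of Theorem 1.** For fixed $x$, let $\Phi_k\Lambda$ be the result of updating neuron $k$. The map $\Phi_k$ is affine and injective, sends the positive orthant into itself, and has Jacobian $(1-\eta)^M$. For $\varphi\ge0$, define

$$(\mathcal T_x\varphi)(\Lambda)=(1-\eta)^M\sum_kq_k(x;\Phi_k\Lambda)\,\varphi(\Phi_k\Lambda).$$

Changing variables in each term gives $\int\mathcal T_x\varphi\le\int\sum_kq_k\varphi=\int\varphi$.

Expand the expectation in equation 2.5 as an integral over $\Lambda_0$ and a sum over sequences of winners. The probability of each sequence cancels the denominators in equation 2.4, and $p_0$ cancels as well. What remains is at most $\int\mathcal T_{x_0}\cdots\mathcal T_{x_{n-1}}\rho\le1$. ∎

For random inputs, conditioning on them and applying Jensen's inequality gives

$$\langle G\rangle+M\log(1-\eta)\le\frac1nE\log\frac{p_0(\Lambda_0)}{\rho(\Lambda_n)}. \tag{A.1}$$

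All terms are integrable in our applications. The inputs have all moments, and each $\lambda_{kj}$ is at least $(1-\eta)^n$ times its initial value.

We also use a direct consequence of equation 2.2. For convex $\varphi\ge0$, we have $\varphi(\lambda')\le(1-\eta)\varphi(\lambda)+\eta\varphi(x)$. Summing over steps gives, for $t\le n$,

$$\sum_k\varphi(\lambda_k)\Big|_{\text{time }t}+\eta\sum_{i<t}\varphi(\lambda_{K_i})\le\sum_k\varphi(\lambda_k)\Big|_{\text{time }0}+\eta\sum_{i<t}\varphi(x_i). \tag{A.2}$$

**A.2 Proof of Theorem 2.** Put $Y(x)=\sum_k\prod_j\lambda_{kj}^{x_j}$, so that

$$G=\sum_jx_j\log(\lambda_j'/\lambda_j)-\log(Y'/Y).$$

*Step 1: The reference density.* Take $\rho=\prod_{k,j}\lambda_{kj}^{\gamma-1}e^{-\lambda_{kj}}/\Gamma(\gamma)$ with $\gamma=1/\tau$. Then

$$-\log\rho=NM\log\Gamma(\gamma)+\sum_{k,j}(\lambda_{kj}+w_{kj})-\gamma\sum_{k,j}w_{kj}.$$

We have $\Gamma(\gamma)\le\tau$. Each step lowers $\sum w_{kj}$ by at most $2\eta M$, so the last term is at most $CN$ at time $n$. Write the middle term as its initial value plus its increments. Equation A.1 becomes

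$$\Big\langle\sum_j\Big[(x_j-1)\log\frac{\lambda_j'}{\lambda_j}+\log(1-\eta)-\eta(x_j-\lambda_j)\Big]-\log\frac{Y'}Y\Big\rangle\le C\eta\frac{\log\tau}\tau.$$

Next,

$$(x_j-1)\log\frac{\lambda_j'}{\lambda_j}+\log(1-\eta)\ge\eta\Big[\frac{x_j(x_j-1)}{\lambda_j}-x_j\Big]-\eta^2\Big[x_j+1_{x_j\ge2}\frac{x_j^3}{\lambda_j^2}\Big].$$

For $x_j=0$, both sides vanish. For $x_j\ge1$, this follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence

$$\Big\langle\sum_j\Big[\frac{x_j(x_j-1)}{\lambda_j}-2x_j+\lambda_j\Big]\Big\rangle\le C\frac{\log\tau}\tau+\eta\Big\langle|x|+\sum_j1_{x_j\ge2}\frac{x_j^3}{\lambda_j^2}\Big\rangle+\frac1\eta\Big\langle\log\frac{Y'}Y\Big\rangle. \tag{A.3}$$

*Step 2: The left side.* Let $\mathbf e_j$ be the $j$th unit vector. Given $F$ and $\Lambda$, the Poisson identity $E[x_j(x_j-1)\varphi(x)]=F_j^2E\varphi(x+2\mathbf e_j)$ yields

$$E\frac{x_j(x_j-1)}{\lambda_j}=E\Big[x_j(x_j-1)\frac{Y(x-\mathbf e_j)}{Y(x)}\Big]=F_j^2E\frac{Y(x+\mathbf e_j)}{Y(x+2\mathbf e_j)}=E\frac{F_j^2}{\hat F_j}.$$

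With $\bar\lambda_j=\sum_kq_k\lambda_{kj}$, the left side of equation A.3 is therefore

$$\Big\langle\ell(F,\hat F)-\sum_j(\hat F_j-\bar\lambda_j)\Big\rangle.$$

Expanding the square and using equation 2.6 shows that $\sum_j(\hat F_j-\bar\lambda_j)=\sum_kq_k\ell(\lambda_k,\hat F)$.

*Step 3: The remainders.* At any time, at least $N/2$ neurons have fired at most $2n/N$ times. All their entries are at least $c_\tau=\min(1,a)e^{-4\tau}$. Thus $Y(x)\ge(N/4)c_\tau^{|x|}$, even if one neuron is omitted from the sum.

For $i\in\{1,2\}$, use $x_j^3\le e^{3|x|}$ and the Poisson generating function to obtain

$$E\Big[1_{x_j\ge i}\frac{x_j^3}{\lambda_j^i}e^{|x|+|\lambda|}\,\Big|\,F,\Lambda\Big]\le\frac4N\sum_ke^{|\lambda_k|}E\Big[\Big(\frac{e^4(1+|\lambda_k|)}{c_\tau}\Big)^{|x|}\,\Big|\,F,\Lambda\Big]\le\frac{C_\tau}N\sum_ke^{C_\tau|\lambda_k|}. \tag{A.4}$$

By equation A.2, the expectation of the right side is bounded independently of $N$ and $\eta$. The second term on the right of equation A.3 is therefore at most $C_\tau\eta$.

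For the third term, let $q(\zeta)$ be the winner's firing probability when its row is $\lambda(\zeta)$. Since $\lambda(\zeta)\ge\lambda/2$ for $\zeta\le\eta$,

$$\log\frac{Y'}Y=\int_0^\eta q(\zeta)\sum_j\frac{x_j(x_j-\lambda_j)}{\lambda_j(\zeta)}\,d\zeta\le2\eta\,\sup_{\zeta\le\eta} q(\zeta)\sum_j\frac{x_j^2}{\lambda_j}.$$

For $L\ge1$, distinguishing whether $|x|+|\lambda|\le L$ gives

$$q(\zeta)\le\frac4N(L/c_\tau)^L+e^{|x|+|\lambda|-L}.$$

Take $L=1+\log\log N$ and apply equation A.4 with $i=1$. The third term is at most $C_\tau/\log N$. ∎

**A.3 Sharing of Activity.** Sections A.3 to A.7 assume the hypotheses of theorem 3. Define

$$\chi=\sum_j\frac{(x_j-\lambda_j)^2}{\max(x_j,\lambda_j)},\qquad\text{so that}\qquad\|\sqrt x-\sqrt\lambda\|^2\le\chi\le|x|+|\lambda|.$$

Choose $Q=[a'T,b'T]^M$ with $0<a'\le a$, $b'\ge b$, and $a'<f_j^s<b'$ everywhere. Under condition III, take $a'=a$ and $b'=b$.

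Given $F$, the cumulant generating function of $x_j$ is $v\mapsto F_j\int(e^{v\epsilon}-1)$. This has the following consequences, uniformly in the stimulus:

- The vector $\xi=(x-F)/\sqrt F$ has mean zero and identity covariance, and converges in law to $\mathcal N(0,I)$.
- $E|x|^2\le CT^2$.
- $P(x\notin Q)+E\operatorname{dist}(x,Q)\le Ce^{-cT}$.

Equation A.2 then gives

$$\langle|\lambda|^2\rangle\le CT^2,\qquad\langle\operatorname{dist}(\lambda,Q)\rangle\le Ce^{-cT}. \tag{A.5}$$

**Lemma 1.** *We have $\kappa\to0$, $\langle\chi\rangle=o(\sqrt T)$, and $\limsup\langle(1-q)\chi\rangle\le M$.*

We treat conditions II and III here and finish the proof in section A.4.

*Condition II implies condition I.* A neuron can leave $Q$ only by learning from an input outside $Q$. By Markov's inequality, at least $N/2$ neurons remain in $Q$, except with probability $C(n/N)e^{-cT}$.

If also $x\in Q$ and $\operatorname{dist}(\lambda,Q)\le1$, then $u_K-u_l\le C_1T$ for each neuron $l$ in $Q$. Hence

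$$\kappa\le2e^{C_1T}/N+C(1+n/N)e^{-cT}.$$

Taking $C_0=C_1+1$ gives $T\kappa\to0$.

*Condition III implies the first two assertions.* Condition on the event that all $n$ inputs lie in $Q$. Its complement has probability at most $Ce^{-cT}$. By equation A.5 and the Cauchy–Schwarz inequality, the complement contributes $o(1)$ to $\kappa$ and $\langle\chi\rangle$. After conditioning, the inputs are still independent and identically distributed, and all rows remain in $Q$.

Set

$$D(x\|\lambda)=\sum_j\Big[x_j\log\frac{x_j}{\lambda_j}-x_j+\lambda_j\Big]=\sum_j\int_0^1\frac{(1-\zeta)(x_j-\lambda_j)^2}{\lambda_j(\zeta)}\,d\zeta\ge\frac\chi2$$

and

$$U(x;\Lambda)=-\log\Big(\frac1N\sum_ke^{-D(x\|\lambda_k)}\Big)\ge0.$$

Initially, each row is within distance $\sqrt T$ of a given $x\in Q$ with probability at least $cT^{-M/2}$, and such rows have $D\le C$. Since $N$ is superpolynomial, Chebyshev's inequality shows that at least half the expected number are present, except with probability $1/T$. As $U\le CT$ always, the initial expectation of $U$ is at most $C\log T$.

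Let $\tilde x$ be an independent copy of $x$. Jensen's inequality and Taylor expansion on $Q$ give

$$U(\tilde x;\Lambda')-U(\tilde x;\Lambda)\le-q_K(\tilde x)\big(u_K'(\tilde x)-u_K(\tilde x)\big)\le-\eta\,q_K(\tilde x)\sum_j\frac{(\tilde x_j-\lambda_j)(x_j-\lambda_j)}{\lambda_j}+C\eta^2T.$$

Given $\Lambda$, the first term on the right has expectation

$$-\eta\sum_{k,j}\frac{\big(E[q_k(x)(x_j-\lambda_{kj})]\big)^2}{\lambda_{kj}}\le0.$$

This is the EM property found by Habenschuss et al. (2013). Since $\eta^2nT\le1$, we obtain $\langle U\rangle\le C\log T$.

Finally, $q_k=e^{U-D(x\|\lambda_k)}/N$. Thus $q\le N^{-1/2}+2U/\log N$, and

$$\sum_kq_kD(x\|\lambda_k)=U-\sum_kq_k\log(Nq_k)\le U.$$

It follows that $\kappa\to0$ and $\langle\chi\rangle=O(\log T)$.

**A.4 The Bound on Pearson's Statistic.** In equation A.1, take $\rho=\prod_{k,j}\beta e^{-\beta\lambda_{kj}}$ with $\beta=1-\sigma+T^{-2}$. Each step changes $\sum_k|\lambda_k|$ by $\eta(|x|-|\lambda|)$. With $y=(1-\sigma)(|x|-|\lambda|)$, we get

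$$\langle G/\eta-y\rangle\le-\frac{M\log(1-\eta)}\eta+\frac{CT}\tau+\frac CT=M+o(1). \tag{A.6}$$

The change $\Delta$ in the winner's potential satisfies

$$\Delta=\eta y+\sum_j\int_0^\eta\frac{(1-\zeta)(x_j-\lambda_j)^2}{\lambda_j(\zeta)}\,d\zeta\ \ge\ \Delta_0:=\eta\big(y+(1-\eta)\chi\big).$$

Now $G=H(\Delta)$, where $H(v)=v-\log(1-q+qe^v)$. This function is nondecreasing, with $H(0)=0$, $H'(0)=1-q$, and $H''\ge-1/4$. Hence $G\ge(1-q)\Delta_0-\Delta_0^2/8$. Since $|\Delta_0|\le2\eta(|x|+|\lambda|)$,

$$G/\eta-y\ge(1-\eta)(1-q)\chi-(1-\sigma)q|x|-\tfrac12\eta(|x|+|\lambda|)^2. \tag{A.7}$$

The last term has average $O(\eta T^2)=o(1)$. Under condition III, the middle term is zero. Under condition I, equation A.5 and the tail bound for $x$ give

$$\langle q(|x|+|\lambda|)\rangle\le CT\kappa+Ce^{-cT}\to0.$$

In either case, equations A.6 and A.7 prove the third assertion of lemma 1. Under condition I, the last display also gives $\langle q\chi\rangle\to0$, so $\langle\chi\rangle=O(1)$. This completes the proof of the lemma. ∎

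**A.5 The Gaussian Limit.** Give each neuron the local coordinate $z_k=\sqrt F\,(w_k-\log F)$, and put $Z=z_K$. Let $\nu$ be the probability measure with mass $q_k(F)$ at $z_k$. Define

$$\Psi(v)=\log\int e^{z\cdot v}\,\nu(dz),\qquad\nu^v(dz)=e^{z\cdot v-\Psi(v)}\,\nu(dz).$$

Equation 2.1 shows that the conditional law of $Z$ given $F,\Lambda,x$ is exactly $\nu^\xi$. The measure $\nu$ does not depend on the current input noise.

By lemma 1, $q\to0$ in probability and $\chi$ is tight. Hence $\lambda-F=O_P(\sqrt T)$, the variable $Z$ is tight, and

$$\chi=\|\xi-Z\|^2+o_P(1). \tag{A.8}$$

We regard $\nu$ as an element of the space of probability measures with all exponential moments finite. Convergence in this space means weak convergence together with convergence of $\int e^{R\|z\|}d\nu$ for every integer $R$. Bounds on all these integrals define a compact set, and $(\nu,v)\mapsto\nu^v$ is continuous.

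**Lemma 2.** *The random measures $\nu$ are tight in this space.*

*Proof.* It suffices to show, for each $R$, that the supremum of $\Psi$ on $[-R,R]^M$ is tight. Call $v$ good if $\nu^v(\|z\|\le L)\ge1/2$. For good $v$,

$$e^{-\Psi(v)}=\int e^{-z\cdot v}\,d\nu^v\ge\tfrac12e^{-L\|v\|}.$$

Consider the $2^M$ boxes $\prod_j\pm[R,R+1]$. For large $T$, each contains $\xi$ with conditional probability at least some $c_R>0$, given $F$ and $\Lambda$.

If one box contains no good point, then $P(\|Z\|>L\mid F,\Lambda)\ge c_R/2$. This event has probability at most $2P(\|Z\|>L)/c_R$, which is small for large $L$.

Otherwise, choose a good point in each box. Their convex hull contains $[-R,R]^M$, as a comparison of support functions shows. Convexity gives $\Psi\le L(R+1)\sqrt M+\log2$ on that cube. ∎

We may therefore pass to a subsequence along which $(s,\theta,\nu,\xi,Z)$ converges in law. We keep these symbols for the limit and write $\mathbb E$ for its expectation. In the limit, $\xi$ is standard gaussian and independent of $(s,\theta,\nu)$, and $Z$ has conditional law $\nu^\xi$. Lemma 1, equation A.8, and Fatou's lemma give

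$$\mathbb E\|\xi-Z\|^2\le M. \tag{A.9}$$

In particular, $Z$ is square integrable. Its conditional mean and covariance are $m=\nabla\Psi(\xi)$ and $V=\nabla^2\Psi(\xi)$. For any orthogonal projection $P$ depending only on $(s,\theta)$, gaussian integration by parts and the decomposition of variance give

$$\mathbb E[\xi\cdot PZ]=\mathbb E[\xi\cdot Pm]=\mathbb E\operatorname{tr}(PV),\qquad\mathbb E\|PZ\|^2=\mathbb E\|Pm\|^2+\mathbb E\operatorname{tr}(PV). \tag{A.10}$$

**A.6 Concentration on the Code.** Let $A$ be the differential of $2\sqrt{f^s}$ at $\theta$, so that $A^\top A=J$. Let $\Pi$ be the orthogonal projection onto its range, and put $\Pi^\perp=I-\Pi$.

**Lemma 3.** *In the limit, $\nu$ is almost surely supported on the range of $\Pi$.*

*Proof.* Let $S_t=2\sqrt{Tf^{t/n}(\Theta)}$, and let $r$ be the distance from $2\sqrt\lambda$ to $S_t$. By smoothness, nondegeneracy, and compactness, $S_t$ has reach at least $c\sqrt T$, uniformly in $t$.

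We use the following facts about such sets (Federer, 1959, theorem 4.8). Within half the reach, the nearest point $p$ is unique and is a 2-Lipschitz function of $2\sqrt\lambda$. The vector $\omega=2\sqrt\lambda-p$ is the gradient of $r^2/2$ with respect to $2\sqrt\lambda$. Finally,

$$\omega\cdot(\tilde p-p)\le C\|\omega\|\,\|\tilde p-p\|^2/\sqrt T\qquad\text{for all }\tilde p\in S_t. \tag{A.11}$$

Fix $R$ and a smooth cutoff $0\le\phi\le1$ that equals 1 on $[0,R]$ and 0 on $[2R,\infty)$. Constants may now depend on $\phi$. Define

$$g_t(\lambda)=\int_0^r\zeta\,\phi(\zeta)\,d\zeta.$$

This function is nonnegative and bounded. It is constant outside a region in which every $\lambda_j$ is of order $T$. For large $T$, its gradient in $\lambda$ is therefore $C/T$-Lipschitz. Also, $|g_{t+1}-g_t|\le C\sqrt T/n$.

Put $h=\nabla g_t(\lambda)\cdot(x-\lambda)$. One step increases $\sum_kg_t(\lambda_k)$ by at most

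$$\eta h+C\eta^2\|x-\lambda\|^2/T+CN\sqrt T/n.$$

Summing over steps and using equation A.5 gives

$$\langle h\rangle\ge-C\eta T-C\sqrt T/\tau=-o(1). \tag{A.12}$$

On the other hand, $h=\phi(r)\,\omega\cdot\big((x-\lambda)/\sqrt\lambda\big)$, and

$$\frac{x-\lambda}{\sqrt\lambda}=(2\sqrt x-2\sqrt F-\omega)+(2\sqrt F-p)+\frac{(\sqrt x-\sqrt\lambda)^2}{\sqrt\lambda}.$$

We have $\|\sqrt x-\sqrt F\|\le\|\xi\|$. Where $\phi(r)\ne0$, we also have $\|2\sqrt F-p\|\le2\|\xi\|+2\sqrt\chi+2R$. Equation A.11 with $\tilde p=2\sqrt F$ thus gives

$$h\le\phi(r)\,\omega\cdot(2\sqrt x-2\sqrt F-\omega)+C(1+\|\xi\|^2+\chi)/\sqrt T.$$

The last term has average $o(1)$ by lemma 1. The first is bounded in absolute value by $C(1+\|\xi\|)$ and is therefore uniformly integrable.

Taylor expansion gives $\omega=\Pi^\perp Z+o_P(1)$ and $2\sqrt x-2\sqrt F=\xi+o_P(1)$. Passing to the limit in equation A.12, we obtain

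$$\mathbb E\big[\phi(\|\Pi^\perp Z\|)\,\Pi^\perp Z\cdot(\xi-\Pi^\perp Z)\big]\ge0.$$

Let $R\to\infty$, using dominated convergence. By equation A.10, the result reads $-\mathbb E\|\Pi^\perp m\|^2\ge0$.

Since $\xi$ has a positive density and is independent of $(s,\theta,\nu)$, the continuous function $\Pi^\perp\nabla\Psi$ almost surely vanishes everywhere. So does its derivative. At $v=0$, this says that $\Pi^\perp z$ has mean and covariance zero under $\nu$. ∎

**A.7 Proof of Theorem 3.** Every subsequence has a further subsequence that converges as in section A.5. It therefore suffices to identify the limits.

*Part a.* Put $A^+=J^{-1}A^\top$. Uniformly for bounded $z_k$,

$$\sqrt T(\psi_k-\theta)=A^+z_k+o(1). \tag{A.13}$$

Tightness of $Z$ gives $\psi_K-\theta=O_P(T^{-1/2})$. By lemma 3, the distance $r=\|\Pi^\perp Z\|+o_P(1)$ tends to zero in probability. Thus $\sqrt\lambda-\sqrt{Tf^s(\psi_K)}=o_P(1)$, and taking logarithms proves equation 2.10.

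*Part b.* Equations A.9 and A.10, with $P=I$, give $\mathbb E\|m\|^2\le\mathbb E\operatorname{tr}V$. Since $m=\Pi m$ and $\Pi$ has rank $d$,

$$\mathbb E\|m\|^2\le\mathbb E\operatorname{tr}V=\mathbb E[\Pi\xi\cdot m]\le\sqrt{d\;\mathbb E\|m\|^2}.$$

Hence

$$\mathbb E\|m\|^2\le d. \tag{A.14}$$

For every neuron, $\sqrt T\|\psi_k-\theta\|\le C\|z_k\|$. When $\|z_k\|\le\sqrt T$, this follows from the definition of $\psi_k$ and the fact that $\sqrt{f^s}$ is uniformly bi-Lipschitz. Otherwise it follows from the boundedness of $\Theta$.

Lemma 2 therefore allows equation A.13 to be averaged with the weights $q_k(x)$. Projection onto $\Theta$ does not change the first-order term, so

$$\sqrt T(\hat\theta-\theta)=A^+\nabla\Psi(\xi)+o_P(1). \tag{A.15}$$

Thus $\delta$ converges in law to $\|\Pi m\|=\|m\|$, and equation A.14 proves equation 2.11.

*Part c.* Let $X$ be a smooth vector field with compact support in the interior of $\Theta$. Move $\theta$ along its flow for time $T^{-1/2}$, obtaining $\tilde\theta$, and keep $t$ and $\Lambda$ fixed.

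Given the earlier stimuli, $\Lambda_t$ is independent of $\theta_t$. Equicontinuity therefore implies that the laws of $(t,\Lambda,\theta)$ and $(t,\Lambda,\tilde\theta)$ differ by $o(1)$ in total variation.

Let $\tilde F$ and $\tilde\Psi$ be defined using $\tilde\theta$. Then $\tilde F=F+\sqrt F\,v_T$, with $v_T=AX(\theta)+o(1)$. Directly from the definitions,

$$\nabla\tilde\Psi(0)=\sqrt{\tilde F/F}\,\Big(\nabla\Psi(v_T)-\sqrt F\log(\tilde F/F)\Big)=\nabla\Psi(AX)-AX+o_P(1).$$

In the limit, $\nabla\Psi(AX)-AX$ and $\nabla\Psi(0)$ consequently have the same law given $(s,\theta)$.

Apply this to countably many vector fields whose values are dense in each interior tangent space. By continuity, the conditional law of $\nabla\Psi(v)-v$ is the same for all $v$ in the range of $\Pi$.

Lemma 3 gives $m=\nabla\Psi(\Pi\xi)$, and $\xi$ is independent of $(s,\theta,\nu)$. Hence $m-\Pi\xi$ is independent of $\xi$ given $(s,\theta)$. It follows that

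$$\mathbb E\|m\|^2=d+\mathbb E\|m-\Pi\xi\|^2.$$

Equation A.14 forces $m=\Pi\xi$. Therefore $\Psi(v)=\|\Pi v\|^2/2$ and $\nu^\xi=\mathcal N(\Pi\xi,\Pi)$.

Finally, $\hat\theta_{\rm ML}$ minimizes $D(x\|Tf^s(\cdot))$, with $D$ as in section A.3. Since $D(x\|F)=O_P(1)$ and $D(x\|\lambda)\ge\|\sqrt x-\sqrt\lambda\|^2/2$, the minimizer is within $O_P(T^{-1/2})$ of $\theta$. At a tangent displacement $v/\sqrt T$, the criterion is $\|\xi-Av\|^2/2+o_P(1)$, uniformly for bounded $v$. Thus

$$\sqrt T(\hat\theta_{\rm ML}-\theta)=A^+\xi+o_P(1).$$

Subtract this from equations A.13 and A.15. The identities $A^+\Pi=A^+$ and $A^+(A^+)^\top=J^{-1}$ give both claims of part c. ∎

**A.8 Proof of Proposition 1.** The differential of $\psi\mapsto f(\theta)\cdot\log f(\psi)$ at $\psi=\theta$ is the differential of $|f|$. There are therefore stimuli $\theta^{(1)},\theta^{(2)}$ and a number $\gamma>0$ with

$$f(\theta^{(1)})\cdot\big(\log f(\theta^{(2)})-\log f(\theta^{(1)})\big)>\gamma.$$

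Choose neighborhoods $O_i$ of $f(\theta^{(i)})$ in which this inequality persists. Then $u_l-u_k>\gamma T$ whenever $x/T$ and $\lambda_k/T$ lie in $O_1$ and $\lambda_l/T$ lies in $O_2$.

Conclusion (a) gives $\lambda_K/T-f(\theta)\to0$ in probability, and the same holds for $x/T-f(\theta)$. The stimulus is independent of $\Lambda$ and visits neighborhoods of both $\theta^{(i)}$ with fixed positive probability. For large $T$, there is consequently a weight matrix with two properties:

- Some neuron $l$ has $\lambda_l/T\in O_2$.
- For some input with $x/T\in O_1$, the neurons with $\lambda_k/T\in O_1$ have total firing probability at least $1/2$.

Each of the latter neurons has $q_k\le e^{u_k-u_l}\le e^{-\gamma T}$. Hence $N\ge e^{\gamma T}/2$. ∎
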